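# Unbiased Perturbation Analysis for Threshold-Based Production Control of Manufacturing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Infinitesimal Perturbation Analysis (IPA) for Stochastic Fluid Models (SFM) of manufacturing networks in which a machine slows down, without necessarily stopping, when its lead in cumulative output over another machine exceeds a threshold. The network may have any finite topology with no cycle of zero thresholds. For arbitrary integrable rate processes and finite expected throughput, the sample gradient of the throughput is unbiased wherever it exists with probability one, and it so exists at almost every threshold vector. Suppose also that the rates are piecewise continuous and that on each piece any two either coincide or stay apart, as piecewise constant rates do. Then an event-driven estimator is unbiased for the one-sided derivative at every threshold vector and in every direction, even when events coincide. For the overflow rate, with bounded capacities and existing sample derivatives of the buffer content, we determine the exact bias of IPA at almost every overflow level. In a two-machine line with failures this bias can be nonzero, and no estimator based on finitely many sample paths is unbiased for all failure-time densities.

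*Key words:* Manufacturing network, Perturbation Analysis, Stochastic Fluid Model, Hedging point

## 1 Introduction

Threshold, or hedging point, policies have been central to the control of unreliable manufacturing systems since [1],[2]. Good threshold values are rarely available in closed form, so one would like to tune them using gradients estimated from observed operation. Infinitesimal Perturbation Analysis (IPA) of a Stochastic Fluid Model (SFM) supplies such estimates without distributional information [3]. Their use in stochastic approximation rests on their being unbiased.

Yu and Cassandras [4] considered one workcenter whose supply drops from a maximal to a minimal rate when the buffer exceeds a threshold that depends on the server state. They proved that the IPA estimators for throughput and overflow are unbiased under four hypotheses: no two events coincide, the rates are bounded, the supply and service rates are uniformly separated, and the expected number of exogenous events is finite. They suggested that the analysis should extend to workcenters in series.

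Other single-stage results are given in [5],[6],[7]. For feedback in tandem systems, estimators were derived for two machines in [8], for threshold control by a downstream buffer in [9], and for delayed flow control in [10]. General event-based recursions appear in [11],[12], and matrix-analytic sensitivities of Markov-modulated models in [13]. The closest result for general topologies is due to Xie [14]. He treats fluid event graphs, in which a machine stops completely at a threshold, and proves that cumulative output is concave in the initial marking. Concavity fails for the policies of [4] (see Section 3.4). Simultaneous events in discontinuous systems were analyzed by Burden et al. [15] under a transversality condition, which excludes staying at a threshold or at an empty buffer. To our knowledge, none of these works gives unbiasedness at every threshold value for networks with the feedback of [4].

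The first contribution of this paper is such a result for throughput (Theorem 3.1). It covers lines, assembly systems and closed loops, though not routing. The interchange of derivative and expectation needs only integrable rates and finite expected throughput. The reason is a sharp pathwise inequality: multiplying the thresholds by $\alpha\ge1$ multiplies every cumulative output by at most $\alpha$. For piecewise ordered rates (Assumption 2), we also construct the one-sided sample derivative at every threshold vector, with no condition on simultaneous events.

The second contribution concerns overflow, where the suggested extension fails in general. For bounded capacities, Theorem 4.1 identifies the bias at almost every overflow level. It comes entirely from periods of constant buffer content. In a line, it vanishes if upstream and downstream rates almost never coincide (Corollary 5.1). When machines can be down together, a distribution-free unbiased estimator need not exist (Proposition 5.1).

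Several tools are borrowed. Solutions are defined in the manner of Filippov [16], and our comparison lemma is of Kamke type [17]. The link between subhomogeneity and Lipschitz continuity is familiar from nonlinear Perron–Frobenius theory [18]. Freezing the dynamics near simultaneous events is an idea used in [15]. Level-crossing IPA estimators appear in [19], and the impossibility argument adapts Rosenblatt's observation on density estimation [20].

Section 2 presents the model. Sections 3 and 4 treat throughput and overflow, Section 5 specializes to workcenters in series, and Section 6 lists open problems. Proofs are in the Appendix.

## 2 System Model and Problem Formulation

The network is a finite directed multigraph with $n$ nodes. Node $i$ has cumulative output $y_i(t)$, with $y_i(0)=0$, and *capacity* $a_i(t)$. Each arc $e=(i,j)$, $i\ne j$, is a *gate* with a *level* $\theta_e$ and a *reduced rate* $b_e(t)$. Set
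$$h_e=y_i-y_j-\theta_e .$$
The gate is *active*, *tight* or *slack* according as $h_e$ is positive, zero or negative. While it is active, node $i$ may not run faster than $b_e$.

Each level is either a fixed nonnegative constant or a coordinate of the threshold vector $\mathbf z\in(0,\infty)^m$. We call the $a_i$ and $b_e$ the *rates*, and collect them in a vector $\rho(t)$. Throughout, we make

**Assumption 1:** *The gates of level zero form no directed cycle. The rates are nonnegative, jointly measurable random processes that do not depend on $\mathbf z$ and have integrable paths on $[0,T]$.*

Let $\sigma=(\operatorname{sign}h_e)_e$ be the *pattern* of the gates. With $e$ ranging over the gates leaving $i$, define
$$F_i^-(\sigma,\rho)=\min\{a_i;\ b_e:\sigma_e\ge0\},\qquad F_i^+(\sigma,\rho)=\min\{a_i;\ b_e:\sigma_e>0\}. \tag{1}$$
A *trajectory* is an absolutely continuous function $y$ satisfying, for almost every $t$,
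$$F^-(\sigma(t),\rho(t))\le \dot y(t)\le F^+(\sigma(t),\rho(t)). \tag{2}$$
Vector inequalities are componentwise.

We will also need levels in $[-\infty,\infty]$. Call them *admissible* if no directed cycle has finite levels summing to zero. The levels in Assumption 1 are admissible. Around a cycle $\sum h_e=-\sum\theta_e$, so for admissible levels the tight gates never form a cycle. We may therefore define $V(\sigma,\rho)$ recursively by
$$V_i=\min\{a_i;\ \ b_e:\sigma_e>0;\ \ \max(b_e,V_j):e=(i,j),\ \sigma_e=0\}. \tag{3}$$
Clearly $F^-\le V\le F^+$.

**Lemma 2.1** *Fix admissible levels.*

*(a) Let $p,q$ be absolutely continuous, with patterns $\sigma(p),\sigma(q)$. Suppose that $\dot p\le F^+(\sigma(p),\tilde\rho)$ and $\dot q\ge F^-(\sigma(q),\rho)$ almost everywhere. Then, for $t\ge t_0$,*
$$\max_i\,(p_i-q_i)(t)\le\max_i\,(p_i-q_i)(t_0)+\int_{t_0}^t\|\tilde\rho-\rho\|_\infty\,ds. \tag{4}$$

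*(b) There is a unique trajectory from every initial state, and it satisfies $\dot y=V(\sigma,\rho)$ almost everywhere.*

We write $y(\mathbf z;t)$ for the trajectory. By (4), it depends continuously on $\rho\in L^1$, so it is a measurable process.

A *hard* gate is one with $b_e=0$. It is never active, because $h_e(0)\le0$ and $h_e$ cannot increase while it is positive. Hard gates represent material availability, finite buffers and kanban loops.

The model of [4] has a source (node 1) and a server (node 2) with state $s(t)\in\{0,1\}$. The capacities are $a_1=\lambda_{\max}$ and $a_2=s\mu$, and there is a hard gate $(2,1)$ of level zero. For $r=0,1$ there is a gate $(1,2)$ of level $z_r$, whose reduced rate is $\lambda_{\min}(t)$ when $s(t)=r$ and $\lambda_{\max}(t)$ otherwise. Then (3) is the policy of [4], with the supply rate capped at $\lambda_{\max}$ as required there. Thresholds depending on any finite-valued exogenous process are encoded in the same way.

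Fix a node $i$, a buffer content $x=y_j-y_{j'}$ and an overflow level $B$. The *throughput* and *overflow rate* are
$$Q_T(\mathbf z)=\frac{y_i(\mathbf z;T)}{T},\qquad R_T(\mathbf z)=\frac1T\int_0^T\mathbf 1[x(\mathbf z;t)\ge B]\,dt. \tag{5}$$
For a direction $\mathbf d\in\mathbb R^m$, write
$$\partial_{\mathbf d}G(\mathbf z)=\lim_{\delta\downarrow0}\frac{G(\mathbf z+\delta\mathbf d)-G(\mathbf z)}{\delta},\qquad \|\mathbf d\|_{\mathbf z}=\max_r\frac{|d_r|}{z_r}.$$
Our problem is to estimate $\partial_{\mathbf d}E[Q_T]$ and $\partial_{\mathbf d}E[R_T]$ from a sample path at $\mathbf z$.

## 3 IPA for Throughput

### 3.1 Notation and Definitions

To obtain an event-driven estimator, we use the following condition in Sections 3.1–3.3. Later results need it only where stated.

**Assumption 2:** *W.p.1 there are finitely many times $0=\beta_0<\dots<\beta_N=T$ such that, on each $[\beta_l,\beta_{l+1})$, every rate extends continuously to the closed interval, and any two of these extensions either coincide or differ at every point.*

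Piecewise constant rates satisfy this automatically. Neither a deterministic bound on the rates or their gaps nor a moment of $N$ is required.

The $\beta_l$ are the *exogenous* event times. An *endogenous* event occurs when a gate that was not tight becomes tight. Any number of events may coincide. Let $A=\int_0^T\max_i a_i\,dt$, and let $g>0$ be the smallest sum of levels around a directed cycle ($g=\infty$ if there is none).

**Lemma 3.1** *Under Assumption 2, the event times form a finite sequence $0=\tau_0<\dots<\tau_K=T$, with $K\le C_0(N+A/g)$, where $C_0$ depends only on the graph. On each $(\tau_k,\tau_{k+1})$ the pattern is a constant $\sigma^k$, and each $\dot y_i$ equals one fixed rate function.*

*Likewise, if the rates are constant and the gates of finite level form no directed cycle, a trajectory on $[t_0,\infty)$ has finitely many events and is affine between them.*

Set $v_k^\pm=\dot y(\tau_k\pm)$. Given $\mathbf d$, let $d_e=d_r$ if the level of $e$ is $z_r$, and let $d_e=0$ if its level is fixed. For $w\in\mathbb R^n$ and $e=(i,j)$, put
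$$\ell_e(w)=w_i-w_j-d_e.$$

### 3.2 Sample Derivatives

A perturbation $\delta\mathbf d$ can split simultaneous events into a cluster of length $O(\delta)$. We resolve this cluster in a magnified copy of the network.

The *local network* $\mathcal N_k$ has the same graph and a time variable $s$. A gate has level $d_e$ if it is tight at $\tau_k$, level $-\infty$ if it is active, and level $+\infty$ if it is slack. The rates are $\rho(\tau_k-)$ for $s<0$ and $\rho(\tau_k+)$ for $s\ge0$. For $k=0$ we use only $s\ge0$, and for $k=K$ only $s\le0$. The gates of finite level form no cycle, so Lemmas 2.1 and 3.1 apply.

Define trajectories $Y_k$ of $\mathcal N_k$ and vectors $w_k$ successively by $Y_0(0)=0$ and
$$\begin{aligned}
Y_k(s)&=w_{k-1}+v_k^-s&&\text{for all sufficiently negative }s\quad(k\ge1),\\
Y_k(s)&=w_k+v_k^+s&&\text{for all sufficiently large }s\quad(k<K).
\end{aligned}\tag{6}$$
The first line starts $Y_k$, and the second reads off $w_k$.

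**Lemma 3.2** *Under Assumption 2, the recursion (6) is well defined for every $\mathbf z$ and $\mathbf d$. As $\delta\downarrow0$,*
$$y(\mathbf z+\delta\mathbf d;t)=y(\mathbf z;t)+\delta w_k+o(\delta)$$
*uniformly on compact subsets of $(\tau_k,\tau_{k+1})$, and $\partial_{\mathbf d}y(\mathbf z;T)=Y_K(0)$.*

The IPA estimator is therefore
$$\partial_{\mathbf d}Q_T(\mathbf z)=\frac{Y_{K,i}(0)}{T}. \tag{7}$$
Each step of (6) is a finite constant-rate simulation using (3). It needs only the pattern and the one-sided rate values at the observed event, so it can be carried out on line.

### 3.3 Event Time Derivatives in the Absence of Ties

Suppose that no two events after time 0 coincide. Put $\tau_k'=0$ at an exogenous event, and
$$\tau_k'=-\frac{\ell_e(w_{k-1})}{v^-_{k,i}-v^-_{k,j}}$$
when gate $e=(i,j)$ becomes tight. Then (6) reduces to
$$w_0=0,\qquad w_k=w_{k-1}+(v_k^--v_k^+)\tau_k',\qquad Y_K(0)=w_{K-1}. \tag{8}$$

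To see this, note that gates tight at time 0 have $d_e=0$, so $w_0=0$. Assume inductively that every gate tight throughout $(\tau_{k-1},\tau_k)$ has $\ell_e(w_{k-1})=0$. Then all finite-level gates of $\mathcal N_k$ are tight together at $s=\tau_k'$, where $Y_k$ changes velocity from $v_k^-$ to $v_k^+$. This gives (8). Gates that remain tight afterwards have $\ell_e(w_k)=0$, which completes the induction.

Recursion (8) is the usual one [11]. It is linear in $\mathbf d$ and yields the whole gradient in one pass.

### 3.4 Unbiasedness of IPA Estimators

The key estimate uses no events and does not need Assumption 2.

**Lemma 3.3** *If $\alpha\ge1$ and $\mathbf z'\le\alpha\mathbf z$, then $y(\mathbf z';t)\le\alpha\,y(\mathbf z;t)$ for all $t$. Consequently, if $\delta>0$ and $\delta\|\mathbf d\|_{\mathbf z}<1$, then for every node $i$,*
$$|y_i(\mathbf z+\delta\mathbf d;t)-y_i(\mathbf z;t)|\le\delta\,\|\mathbf d\|_{\mathbf z}\,y_i(\mathbf z;t). \tag{9}$$

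**Theorem 3.1** *Let Assumption 1 hold, and suppose that $E[Q_T(\mathbf z)]<\infty$ for some $\mathbf z$.*

*(a) At every $(\mathbf z,\mathbf d)$ for which $\partial_{\mathbf d}Q_T(\mathbf z)$ exists w.p.1,*
$$\partial_{\mathbf d}E[Q_T(\mathbf z)]=E[\partial_{\mathbf d}Q_T(\mathbf z)],\qquad |\partial_{\mathbf d}Q_T(\mathbf z)|\le\|\mathbf d\|_{\mathbf z}\,Q_T(\mathbf z).$$

*(b) For almost every $\mathbf z$, the function $Q_T$ is differentiable at $\mathbf z$ w.p.1. At every such $\mathbf z$, $E[Q_T]$ is differentiable, and*
$$\nabla E[Q_T]=E[\nabla Q_T],\qquad \nabla Q_T\ge0,\qquad \sum_r z_r\frac{\partial Q_T}{\partial z_r}\le Q_T .$$

*(c) Under Assumption 2, for every $\mathbf z$ and every $\mathbf d$, the derivative $\partial_{\mathbf d}E[Q_T(\mathbf z)]$ exists and (7) is an unbiased estimator of it.*

**Proof.** See Appendix.

Part (a) contains Theorem 3.1 of [4], whose hypotheses make the rates bounded and the sample derivative exist w.p.1. The Lipschitz constant obtained there is $(4c_1N(T)/c_2+1)/T$, where $c_1$ bounds the rates, $c_2$ bounds their gaps from below, and $N(T)$ counts exogenous events. The bound in (a) involves none of these. In particular, if $a_i\le c_1$, the estimator is at most $c_1\|\mathbf d\|_{\mathbf z}$ in absolute value, whatever the horizon and the size of the network.

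Two examples in the model of [4] show that the statement is tight.

First, the constant 1 in (9) cannot be lowered. Let $\lambda_{\max}=1$ and $\lambda_{\min}=\varepsilon$, keep the server off, and take $z_0<T$. Then $TQ_T=z_0+\varepsilon(T-z_0)$ at the source. Hence $z_0(\partial Q_T/\partial z_0)/Q_T\to1$ as $\varepsilon\to0$.

Second, the derivative in (c) must be one-sided. Take constants $0<\lambda_{\min}<\mu<\lambda_{\max}$ and $z_0=z_1$. Let the server switch off permanently at a time in $(z_1/(\lambda_{\max}-\mu),T)$. The left derivative of $TQ_T$ at the source with respect to $z_0$ is $0$, and the right derivative is $1-\lambda_{\min}/\lambda_{\max}$. This example also shows that $Q_T$ need not be concave.

## 4 IPA for Overflow Rate

In this section the capacities are bounded by a constant $c_1$. Fix $(\mathbf z,\mathbf d)$ such that, w.p.1, the derivative $x'(t)=\partial_{\mathbf d}x(\mathbf z;t)$ exists for almost every $t$. Under Assumption 2 this holds for all $(\mathbf z,\mathbf d)$, and Lemma 3.2 computes $x'$. In general it holds for almost every $\mathbf z$ and all $\mathbf d$, by the argument for Theorem 3.1(b).

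The level-crossing estimator is
$$H(B)=\frac1T\sum_{t:\,x(t)=B}\frac{x'(t)}{|\dot x(t)|}. \tag{10}$$
It ignores periods during which the buffer rests close to $B$. To account for them, define the finite signed measure
$$\nu(D)=\frac1T\,E\int_0^T\mathbf 1[x(t)\in D,\ \dot x(t)=0]\;x'(t)\,dt, \tag{11}$$
and let $\varphi$ be the density of its absolutely continuous part.

**Theorem 4.1** *Let Assumption 1 hold, let $a_i\le c_1$ for all $i$, and let $(\mathbf z,\mathbf d)$ be as above.*

*(a) For almost every $B$, the sample derivative $\partial_{\mathbf d}R_T$ exists and equals $H(B)$ w.p.1, it is integrable, and*
$$\partial_{\mathbf d}E[R_T]=E[H(B)]+\varphi(B). \tag{12}$$
*Thus IPA is unbiased at almost every $B$ if and only if $\nu$ is singular.*

*(b) Fix $B$ such that $\partial_{\mathbf d}R_T$ exists w.p.1. Suppose that there are constants $c_2,\eta>0$ such that, w.p.1, $|\dot x|\ge c_2$ at almost every time when $|x-B|<\eta$. Suppose also that $[0,T]$ splits into $M$ intervals on which $x$ is monotone, with $E[M]<\infty$. Then $\partial_{\mathbf d}E[R_T]=E[\partial_{\mathbf d}R_T]$.*

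**Proof.** See Appendix.

Part (b) is the network counterpart of Theorem 4.1 of [4]. Under Assumption 2, Lemma 3.1 allows $M=K$, so $E[N]<\infty$ suffices for its last hypothesis.

Its first hypothesis is also easy to check under Assumption 2. If $x(\tau_k)\ne B$ for all $k$, then $x$ meets $B$ only at finitely many transversal crossings between events. By (9) and Lemma 3.2, each crossing changes the overflow time by $\delta x'/|\dot x|+o(\delta)$, and there is no other change. Hence $\partial_{\mathbf d}R_T=H(B)$. For given $\mathbf z$, this holds w.p.1 at all but countably many $B$, since each $x(\tau_k)$ has at most countably many atoms.

## 5 Workcenters in Series

Consider a source, numbered 0, followed by machines $1,2,\dots$ in a finite line. Buffer $k$ has content $x_k=y_{k-1}-y_k$. It carries a hard gate $(k,k-1)$ of level zero. It may also carry threshold gates $(k-1,k)$, which reduce node $k-1$ to a minimal rate as in Section 2. Theorem 3.1 applies to every such line.

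For overflow at buffer $k$, call the capacities and minimal rates of nodes $0,\dots,k-1$ the *upstream rates*. Call those of the remaining nodes the *downstream rates*.

**Corollary 5.1** *In the setting of Theorem 4.1, take $x=x_k$. If w.p.1, at almost every time, no upstream rate equals a downstream rate, then (10) is unbiased for almost every $B$. If these rates always differ by at least $c_2$, the speed condition of Theorem 4.1(b) holds at every $B>0$ that is not a threshold of buffer $k$.*

**Proof.** See Appendix.

When an upstream and a downstream machine are down together, both have capacity zero and the corollary does not apply. The resulting difficulty is not specific to IPA.

Consider a source and two machines over the horizon $T=4$:

- The source has $\lambda_{\max}=2$, $\lambda_{\min}=1$, and a single threshold $z$ on buffer 1.
- Machine 1 has rate 4 and is on only during $[1,U)$, where $U$ has a continuous density $f$ on $[2,4]$.
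- Machine 2 is off throughout the horizon.

Let $R_T$ be the overflow rate of buffer 2 at $B=5$. The rates are bounded, the supply rates are separated from the service rates, and the number of exogenous events is bounded. At $z=1/2$, w.p.1, no two events coincide.

**Proposition 5.1** *In this line, at $z=1/2$,*
$$E\Big[\frac{dR_T}{dz}\Big]=\frac{P(U>3)}{12},\qquad \frac{dE[R_T]}{dz}=\frac{P(U>3)+f(3)}{12}.$$
*Moreover, no statistic of a fixed finite number of independent sample paths, chosen without knowledge of $f$, is an unbiased estimator of $dE[R_T]/dz$ for every continuous density $f$.*

**Proof.** See Appendix.

For uniform $U$, the mean of the IPA estimator is exactly half the true derivative.

## 6 Conclusions and Future Work

For throughput, unbiasedness under threshold feedback extends from one workcenter to the networks of Section 2. It follows from monotonicity and scaling, without counting events or separating rates. For overflow, periods of constant buffer content create the bias in (12), and in general no distribution-free estimator removes it.

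Several questions remain open. The explicit recursion (6) is proved only under Assumption 2, which excludes rates that cross continuously. At ties it treats one direction at a time, and our bound on the number of local events grows exponentially with the graph. Formula (12) is proved for almost every overflow level rather than every level. We have not addressed consistency as $T\to\infty$, networks with routing, or the error incurred when the estimators are evaluated on a discrete-part system.

## Appendix

**Proof of Lemma 2.1.** (a) The function $\Delta=\max_i(p_i-q_i)$ is absolutely continuous. At almost every $t$, we have $\dot\Delta=\dot p_i-\dot q_i$ for every index $i$ in the set $I$ of maximizers. The gates tight for $q$ form no cycle, so we can choose $i\in I$ from which no such gate leads into $I$.

Let $e=(i,j)$ have $h_e(q)\ge0$. Since $i\in I$, we have $h_e(p)\ge h_e(q)$. If $h_e(q)=0$, then $j\notin I$ and this inequality is strict. In either case $h_e(p)>0$. Hence $F_i^+(\sigma(p),\rho)\le F_i^-(\sigma(q),\rho)$, and so $\dot\Delta\le\|\tilde\rho-\rho\|_\infty$. Integration gives (4).

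(b) Uniqueness follows from (a). For existence, let $\varepsilon>0$ and solve
$$\dot y_i^\varepsilon=\min\Big\{a_i;\ \ b_e+a_i\min\big(1,\max(-h_e,0)/\varepsilon\big):e\text{ leaves }i\Big\}.$$
The right side is Lipschitz in $y^\varepsilon$ with an integrable constant, so a solution exists. Since $0\le\dot y_i^\varepsilon\le a_i$, a subsequence converges uniformly to an absolutely continuous $y$ as $\varepsilon\to0$.

Fix $t$, and let $\sigma$ be the pattern of $y$ at $t$. On a fixed neighborhood of $t$, for small $\varepsilon$ in the subsequence, gates with $\sigma_e>0$ have $h_e(y^\varepsilon)>0$, and gates with $\sigma_e<0$ have $h_e(y^\varepsilon)<-\varepsilon$. Thus $F^-(\sigma,\rho)\le\dot y^\varepsilon\le F^+(\sigma,\rho)$ there. Integrate and pass to the limit. This gives (2) whenever $\dot y(t)$ exists and $t$ is a Lebesgue point of all the finitely many functions $F^\pm(\sigma,\rho(\cdot))$.

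Finally, at almost every $t$, every tight gate $(i,j)$ has $\dot y_i=\dot y_j$. Induct along the tight gates, assuming $V_j=\dot y_j$ at their heads. With the minimum of the empty set equal to $\infty$,
$$V_i=\min\Big\{F_i^+,\ \max\big(\dot y_i,\min_{e\text{ tight}}b_e\big)\Big\}=\max(\dot y_i,F_i^-)=\dot y_i.\qquad\blacksquare$$

**Proof of Lemma 3.1.** *Construction.* Start at a time with pattern $\sigma$. Until the next exogenous event the rates have a fixed order. Hence $V(\sigma,\rho(\cdot))$ assigns to each node one rate function, which we call its *mode*; coinciding functions are identified. Let $y$ move with these velocities. Each $h_e$ is then constant or strictly monotone.

A tight gate $e=(i,j)$ immediately takes the sign of $V_i-V_j$, and this does not alter $V$. Indeed, if $V_i>V_j$, then $V_i\le\max(b_e,V_j)$ forces the term of $e$ in (3) to equal $b_e$. If $V_i<V_j$, that term exceeds $V_i$ and may be dropped. So $y$ satisfies (2) until the next event, where we restart.

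*Counting events.* Cut $[0,T]$ into at most $N+2nA/g$ pieces, each having no exogenous event in its interior and satisfying $\int\max_i a_i\le g/(2n)$. Consider any finite stretch of the construction within one piece. Call a gate *live* if it is tight at some time in this stretch. A live gate has $|h_e|\le g/(2n)$ throughout the stretch. A simple cycle of live gates would then have level sum at most $g/2$, which is impossible. So the live gates form no cycle.

Fix a node $i$ and an interval in which the heads of its live gates keep their modes. We claim that after the mode of $i$ drops, its next change is also a drop.

At a drop, the terms of (3) coming from $a_i$ and from active gates were already present just before. The new mode is therefore $\max(b_e,V_j)$ for a tight gate $e=(i,j)$. While $i$ keeps this mode, $V_i\ge V_j$, so $h_e\ge0$. At the next change, $e$ still contributes a term no larger than $\max(b_e,V_j)$. This proves the claim.

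If there are $L$ rate functions, node $i$ thus changes mode at most $2L$ times in the interval. Its number $n_i$ of changes in the stretch satisfies
$$n_i\le(2L+1)\Big(1+\sum_j n_j\Big),$$
where $j$ runs over the heads of its live gates. Since these gates form no cycle, all $n_i$ are bounded in terms of the graph. Between mode changes, each gate becomes tight at most once. The number of events in the stretch is therefore bounded in terms of the graph, so events cannot accumulate, and the bound on $K$ follows.

For the last assertion, the live gates form no cycle by hypothesis, so the whole half-line can be treated as one piece. $\blacksquare$

**Proof of Lemma 3.2.** *Step 1: the recursion is well defined.* Let $\sigma^k[w]$ be obtained from $\sigma^k$ by replacing each zero entry $e$ with $\operatorname{sign}\ell_e(w)$. Call $w$ *$k$-compatible* if
$$F^-(\sigma^k[w],\rho(t))\le\dot y(t)\le F^+(\sigma^k[w],\rho(t))\quad\text{on }[\tau_k,\tau_{k+1}],$$
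with one-sided values at the endpoints. Componentwise, all three terms are fixed rate functions. By Assumption 2, it suffices to check these inequalities at one point of the closed interval.

Also by Assumption 2, a gate $(i,j)$ tight at $\tau_k$ has
$$\sigma^k_e=\operatorname{sign}(v^+_{k,i}-v^+_{k,j}),\qquad \sigma^{k-1}_e=-\operatorname{sign}(v^-_{k,i}-v^-_{k,j}).$$
Every other gate keeps its sign across $\tau_k$. Consequently, in $\mathcal N_k$, the line $w+v_k^-s$ has pattern $\sigma^{k-1}[w]$ for very negative $s$, and the line $w+v_k^+s$ has pattern $\sigma^k[w]$ for large $s$.

Suppose that $k=0$, or that $w_{k-1}$ is $(k-1)$-compatible. In the latter case, the first line of (6) is a trajectory for very negative $s$. In both cases Lemma 2.1 determines $Y_k$ uniquely. For $k<K$, Lemma 3.1 gives $Y_k(s)=w+\tilde vs$ for large $s$, for some $w$ and $\tilde v$.

Now replace $\mathbf d$ by $0$ in $\mathcal N_k$. The ray $\tilde vs$, $s\ge0$, is a trajectory of this network. Its pattern differs from the eventual pattern of $Y_k$ only in that finite-level gates with $\tilde v_i=\tilde v_j$ are tight, and this can only widen $[F^-,F^+]$. The ray $v_k^+s$ is also a trajectory, because its pattern is $\sigma^k$. Uniqueness gives $\tilde v=v_k^+$.

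Thus $w_k=w$ is defined. The eventual pattern of $Y_k$ is $\sigma^k[w_k]$, so $w_k$ is $k$-compatible.

*Step 2: between events.* Write $y^\delta=y(\mathbf z+\delta\mathbf d;\cdot)$. Choose $S$ so large that each $Y_k$ agrees with its lines in (6) for $|s|\ge S$. Let $I_k=[\tau_k+S\delta,\ \tau_{k+1}-S\delta]$.

If $\sigma_e^k\ne0$, then $h_e$ has no zero in $(\tau_k,\tau_{k+1})$. It is either constant there or has derivative bounded away from zero. Enlarging $S$, we therefore have $|h_e|>\delta|\ell_e(w_k)|$ on $I_k$ for all such $e$ and all small $\delta$.

It follows that, for the thresholds $\mathbf z+\delta\mathbf d$, the function $y+\delta w_k$ has pattern $\sigma^k[w_k]$ on $I_k$. By compatibility it is an exact trajectory there. By (4), applied in both orders, if $y^\delta=y+\delta w_k+o(\delta)$ at the left endpoint of $I_k$, the same holds uniformly on $I_k$.

*Step 3: across an event.* Assume that this expansion holds on $I_{k-1}$. For $|s|\le S$, put
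$$Y^\delta(s)=\frac{y^\delta(\tau_k+\delta s)-y(\tau_k)}{\delta}.$$
Then $Y^\delta(-S)\to w_{k-1}-Sv_k^-=Y_k(-S)$. The rates are bounded on each sample path, so $Y^\delta$ is bounded as $\delta\downarrow0$.

Gates not tight at $\tau_k$ therefore keep their signs in this window for small $\delta$. For a gate tight at $\tau_k$, the perturbed value of $h_e$ is $\delta(Y^\delta_i-Y^\delta_j-d_e)$. Hence $Y^\delta$ is a trajectory with the levels of $\mathcal N_k$ and the rates $\rho(\tau_k+\delta s)$. These rates converge in $L^1[-S,S]$ to those of $\mathcal N_k$. By (4), $Y^\delta\to Y_k$ uniformly, and so
$$y^\delta(\tau_k+S\delta)=y(\tau_k)+\delta(w_k+Sv_k^+)+o(\delta)=y(\tau_k+S\delta)+\delta w_k+o(\delta).$$

For $k=0$, the same argument runs on $[0,S]$ from $Y^\delta(0)=0$. For $k=K$, it runs on $[-S,0]$ and gives $Y^\delta(0)\to Y_K(0)$. Alternating Steps 2 and 3 proves the lemma. $\blacksquare$

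**Proof of Lemma 3.3.** Let $\tilde y=y(\mathbf z';\cdot)$ and $p=\tilde y/\alpha$. Every level satisfies $\theta_e(\mathbf z')\le\alpha\theta_e(\mathbf z)$. If $p_i-p_j>\theta_e(\mathbf z)$, then $\tilde y_i-\tilde y_j>\theta_e(\mathbf z')$. Thus each gate active for $p$ at $\mathbf z$ is active for $\tilde y$ at $\mathbf z'$. Since $\dot{\tilde y}\ge0$,
$$\dot p\le\dot{\tilde y}\le F^+(\sigma(\tilde y),\rho)\le F^+(\sigma(p),\rho).$$
Lemma 2.1(a), with $q=y(\mathbf z;\cdot)$, gives $p\le q$.

For (9), put $\kappa=\delta\|\mathbf d\|_{\mathbf z}$. Then $\mathbf z+\delta\mathbf d\le(1+\kappa)\mathbf z$ and $\mathbf z\le(\mathbf z+\delta\mathbf d)/(1-\kappa)$. Applying the first assertion twice gives
$$(1-\kappa)\,y(\mathbf z;t)\le y(\mathbf z+\delta\mathbf d;t)\le(1+\kappa)\,y(\mathbf z;t).\qquad\blacksquare$$

**Proof of Theorem 3.1.** By Lemma 3.3, $E[Q_T(\mathbf z)]$ is finite for every $\mathbf z$. By (9), the difference quotients in direction $\mathbf d$ are dominated by $\|\mathbf d\|_{\mathbf z}Q_T(\mathbf z)$. Dominated convergence gives (a). Part (c) follows from (a) and Lemma 3.2.

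For (b), Lemma 3.3 shows that each sample function $Q_T$ is nondecreasing and locally Lipschitz. By Rademacher's theorem it is differentiable almost everywhere. By Fubini's theorem, for almost every $\mathbf z$ it is differentiable at $\mathbf z$ w.p.1. At such a point, the quotient
$$\frac{|Q_T(\mathbf z+\mathbf d)-Q_T(\mathbf z)-\nabla Q_T(\mathbf z)\cdot\mathbf d|}{\|\mathbf d\|_{\mathbf z}}$$
tends to zero w.p.1 as $\mathbf d\to0$, and it is at most $2Q_T(\mathbf z)$ for small $\mathbf d$. Dominated convergence gives the gradient identity. The last inequality is (a) with $\mathbf d=\mathbf z$. $\blacksquare$

The proof of Theorem 4.1 uses the following fact.

**Lemma A.1** *Let $\pi$ be a finite measure. Let $X_\delta$, $0\le\delta\le\delta_0$, be real measurable functions, continuous in $\delta$, with $|X_\delta-X_0|\le C\delta$ and $(X_\delta-X_0)/\delta\to W$ $\pi$-almost everywhere. For bounded $u$, let $m_u$ be the density of the absolutely continuous part of the measure $D\mapsto\int u\,\mathbf 1[X_0\in D]\,d\pi$. Then, for almost every $B$,*
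$$\lim_{\delta\downarrow0}\frac{\pi\{X_\delta\ge B\}-\pi\{X_0\ge B\}}{\delta}=m_W(B).$$

**Proof.** Write $m_\Gamma$ when $u$ is the indicator of a set $\Gamma$. By Lebesgue's differentiation theorem, for almost every $B$ and every constant $c$,
$$\frac{\pi(\Gamma\cap\{X_0+c\delta\ge B\})-\pi(\Gamma\cap\{X_0\ge B\})}{\delta}\to c\,m_\Gamma(B).$$

Fix $\varepsilon>0$. Let $\Gamma_l$ be the set on which $|X_\delta-X_0-\delta W|\le\varepsilon\delta$ for all $\delta\le1/l$. Divide $\Gamma_l$ into the finitely many parts on which $k\varepsilon\le W<(k+1)\varepsilon$. On the $k$th part, for $\delta\le1/l$,
$$(k-1)\varepsilon\delta\le X_\delta-X_0\le(k+2)\varepsilon\delta.$$
On $\Gamma_l^c$, use the bounds $\pm C\delta$.

The map $u\mapsto m_u$ is linear and positive, and $|W|\le C$. Summing over the parts shows that, for almost every $B$, the upper and lower limits in the lemma both lie within
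$$2\varepsilon\,m_1(B)+2C\,m_{\Gamma_l^c}(B)$$
of $m_W(B)$. The functions $m_{\Gamma_l^c}$ decrease with $l$, and their integrals are at most $\pi(\Gamma_l^c)\to0$. They therefore tend to zero almost everywhere. Let $l\to\infty$, and then let $\varepsilon\to0$ along a sequence. $\blacksquare$

**Proof of Theorem 4.1.** Put $X_\delta=x(\mathbf z+\delta\mathbf d;t)$. By (9), $|X_\delta-X_0|\le C\delta$ for small $\delta$, where $C=2c_1T\|\mathbf d\|_{\mathbf z}$.

(a) We use the area formula: for absolutely continuous $x$ and Borel $u\ge0$,
$$\int_0^Tu(t)|\dot x(t)|\,dt=\int_{\mathbb R}\ \sum_{t:\,x(t)=B}u(t)\,dB .$$
Taking $u=1$ shows that almost every level is visited finitely often. For those levels, (10) is a finite sum over successive passage times.

Fix a sample path, and let $\Lambda$ be the set of times at which $\dot x$ and $x'$ exist and $\dot x\ne0$. Taking $u=\mathbf 1_{\Lambda^c}$ shows that $x(\Lambda^c)$ is a null set. Hence the image under $x$ of the measure $x'\mathbf 1_{\Lambda^c}\,dt/T$ is singular. The area formula, applied to the positive and negative parts of $x'$, also shows that the image of $x'\mathbf 1_\Lambda\,dt/T$ has density $H$, with $\int|H|\,dB\le C$.

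Lemma A.1 with $\pi=dt/T$ now gives $\partial_{\mathbf d}R_T=H(B)$ for almost every $B$. By Fubini's theorem, for almost every $B$ this holds w.p.1 and $H(B)$ is integrable.

Next apply Lemma A.1 with $\pi=P\otimes dt/T$. The image of $x'\,d\pi$ is $E[H(B)]\,dB+\nu(dB)$. Its absolutely continuous part has density $E[H]+\varphi$, which proves (12).

(b) The indicators of $X_\delta\ge B$ and $X_0\ge B$ can differ only when $|x-B|\le C\delta$. If $C\delta<\eta$, each interval of monotonicity contains at most $2C\delta/c_2$ units of such time. Thus
$$\frac{|R_T(\mathbf z+\delta\mathbf d)-R_T(\mathbf z)|}{\delta}\le\frac{2CM}{c_2T},$$
and dominated convergence applies. $\blacksquare$

**Proof of Corollary 5.1.** Hard gates are never active, and a tight hard gate contributes only the velocity of its head to (3). Suppose that $x_k$ is neither zero nor a threshold of buffer $k$. Then no gate between nodes $k-1$ and $k$ is tight. The recursion (3) therefore makes $V_{k-1}$ an upstream rate and $V_k$ a downstream rate.

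By Lemma 2.1(b), $\dot x_k$ is the difference of these two rates at almost every such time. Under the first hypothesis, $\nu$ is consequently supported on finitely many points, and $\varphi=0$. Under the second, $|\dot x_k|\ge c_2$ almost everywhere away from those levels. $\blacksquare$

**Proof of Proposition 5.1.** Let $0<z<2$. Buffer 1 reaches $z$ at time $z/2$ and holds $1+z/2$ at time 1. It then drains at rate 3 and returns to $z$ at time $4/3-z/6$. After that it drains at rate 2 and empties at time $4/3+z/3<2$. Hence
$$x_2(t)=2\min(t,U)+\frac{2z-4}{3}\qquad(2\le t\le4),$$
and $x_2<5$ before time 2. With $t_B(z)=5/2+(2-z)/3$, this gives
$$R_T(z)=\frac{4-t_B(z)}{4}\,\mathbf 1[U\ge t_B(z)].$$
Since $t_B(1/2)=3$ and $dt_B/dz=-1/3$, both formulas follow.

A statistic of $J$ sample paths is a function $G(U_1,\dots,U_J)$, after averaging over any auxiliary randomization. Suppose that it is unbiased for every continuous $f$. Taking $f\equiv1/2$ shows that $G$ is Lebesgue integrable on $[2,4]^J$ and has mean $1/12$ under this density.

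Choose continuous densities $f_l\le1$ with $f_l(3)=0$ and $f_l\to1/2$ almost everywhere. By dominated convergence, the mean of $G$ under $f_l$ tends to $1/12$. Unbiasedness requires this mean to equal $\frac1{12}\int_3^4f_l$, which tends to $1/24$. This is a contradiction. $\blacksquare$
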